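\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\delay}{\mathtt{delay}}
\newcommand{\service}{\mathtt{service}}
\newcommand{\cost}{\mathtt{cost}}

\title{A Simple Analysis of Learning-Augmented and Randomized\\
Algorithms for Line Aggregation with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees of Lu, Ren, Liu, and Tang for online line aggregation with delays.
For $\lambda\in(0,1]$, they showed that two learning-augmented versions of \textsc{Balance} are $(\kappa/\lambda+1/\lambda^2)$-robust and $(\kappa+\lambda)$-consistent, where $\kappa=4$ for the deterministic version and $\kappa=e$ for the randomized one.
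Their analysis uses cover sequences for robustness and a second argument for consistency.
We derive both guarantees from one observation: requests that wait together between two consecutive grid levels are served together.
The proof also improves the robustness of the same algorithms to $\kappa/\lambda+1$, which is tight for them.
At $\lambda=1$, it gives the competitive ratios $5$ and $e+1$.
Finally, we shorten the proof of the lower bound of $e$ for randomized algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}
An online aggregation algorithm saves on service by letting requests accumulate, and pays for the time that they wait.
In Line Aggregation with Delays (LAD), the requests appear on a half-line.
A service starts at the root, clears the requests that it reaches, and costs its length.

The \textsc{Balance} algorithm of \citet{chain} is $5$-competitive for LAD.
It allows only powers of $2$ as service lengths, and uses a length once the delay waiting within it amounts to a quarter of that length.
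\citet{source} extended this rule in two ways.
They reweighted the delay according to advice, which gives the algorithm LA-B, and they shifted the grid of lengths at random, which gives the $(e+1)$-competitive algorithm RB.
Their algorithm LA-RB does both.
It is $(e/\lambda+1/\lambda^2)$-robust and $(e+\lambda)$-consistent for every trust parameter $\lambda\in(0,1]$.

These algorithms are simple, but their comparison with the optimum is not.
For each online service, the existing analysis builds a \emph{cover sequence} of earlier online services.
The sequence defines time-dependent thresholds, the thresholds select an optimal service, and that service determines a level at which the charge is split.
One then proves that the optimum has not yet served the requests above this level, and that no optimal service is charged twice at one level.
Consistency requires a further argument.

Our proof charges requests instead of services, and needs none of these constructions.
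We divide the cost of each online service among the requests that it clears, and compare with an arbitrary feasible solution $X$.
If the algorithm clears a request no later than $X$ does, then the delay of that request in $X$ pays for its share.
All other requests are \emph{late}.
The late requests that belong to one service of $X$ and lie between two consecutive grid levels are cleared at the same moment, so their shares sum to at most the upper of the two levels.
A geometric series finishes the argument.
Choosing the optimum as $X$ gives robustness, and choosing the advice gives consistency.

\begin{table}[t]
\centering
\caption{Guarantees for LAD. The algorithms in the two columns are identical.}
\label{tab:comparison}
\begin{tabular}{@{}llcc@{}}
\toprule
Algorithm & Guarantee & \citet{source} & This paper\\
\midrule
LA-B & robustness & $4/\lambda+1/\lambda^2$ & $4/\lambda+1$ (tight)\\
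     & consistency & $4+\lambda$ & $4+\lambda$\\
RB & competitive ratio & $e+1$ & $e+1$ (tight)\\
LA-RB & robustness & $e/\lambda+1/\lambda^2$ & $e/\lambda+1$ (tight)\\
     & consistency & $e+\lambda$ & $e+\lambda$\\
Any randomized & lower bound & $e$ & $e$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:comparison} lists the resulting bounds, and the contributions are the following.
\begin{enumerate}
\item We prove all the upper bounds of \citet[Theorems 2, 3, and 5]{source} from a single short lemma. The $5$-competitiveness of \textsc{Balance} is a special case.
\item The same proof replaces the term $1/\lambda^2$ in the robustness by $1$. An example shows that these algorithms admit no better bound.
\item We simplify their lower-bound argument (their Theorem 4) by removing its auxiliary algorithm and its computation of expected waiting times.
\end{enumerate}
All proofs are given in full, and none relies on an earlier result.

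\section{Related Work}\label{sec:related}
We review the analyses closest to ours and identify the ideas that we take from them.

\paragraph{Multi-Level Aggregation Problem.}
LAD is the path case of multi-level aggregation \citep{mlap}.
Linear programming duality has been applied to trees of depth two \citep{jrp} and, recently, of arbitrary depth \citep{dual}.
Our Lemma~\ref{lem:late} plays the role of dual feasibility in such analyses, although we do not need a linear program.
For paths with deadlines in place of delays, the optimal ratios are $4$ \citep{mlap} and, with randomization, $e$ \citep{deadlines}.
That case already has a short analysis, which charges each online service to the optimal service clearing the request that triggered it.
With delays, a service is triggered jointly by many requests, which the optimum may clear at different times.
Our cost sharing extends the deadline argument to this situation.

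\paragraph{TCP Acknowledgment and Online Bidding.}
With a single location, LAD is the TCP acknowledgment problem \citep{tcp}, for which \citet{bamas} studied advice in the form of a solution.
In online bidding, a player pays for successive bids until one reaches an unknown target.
Doubling achieves the ratio $4$, and a randomly shifted geometric sequence achieves $e$; see \citet{bidding}.
These two standard calculations, which we repeat below, are all that we use about the grids.

\paragraph{Line Aggregation with Delays.}
Following work of \citet{khanna} and \citet{brito}, the best known deterministic bounds are $5$ from above \citep{chain} and $4$ from below \citep{mlap}.
Cover sequences are due to \citet{chain}.
The advice model for LAD, the request urgency, and the algorithms LA-B, RB, and LA-RB are due to \citet{source}.
The closest predecessor of Lemma~\ref{lem:late} is their bound on the delay incurred after the advice covers a request.
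It groups requests by the advice service that covers them, follows the chain of online services that clears each group, and sums a geometric series.
They use it only for consistency.
Our lemma bounds the entire urgency of the late requests against any feasible solution, and this is what makes cover sequences unnecessary.

\section{Preliminaries}\label{sec:pre}
\paragraph{Line Aggregation with Delays.}
An instance has finitely many requests $r=(\tau,x,w)$, each revealed at its arrival time $\tau$, with location $x>0$ and delay rate $w>0$.
A service $(s,a)$ has time $s$ and length $a$.
It clears every request with $\tau\le s$ and $x\le a$ that is still pending.
A set $X$ of services is a \emph{feasible solution} if it clears all requests.
Let $t_X(r)$ be the time at which $X$ clears $r$, and let $d_X(r)=w\,(t_X(r)-\tau)$.
We write
\[
\service(X)=\sum_{(s,a)\in X}a,\qquad
\delay(X)=\sum_r d_X(r),\qquad
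\cost(X)=\service(X)+\delay(X).
\]
We identify an algorithm with the solution that it produces, and write $\OPT$ for a cheapest feasible solution.

\paragraph{Advice.}
The advice is a feasible solution $\ADV$ whose services are revealed as they occur.
Thus an online algorithm learns the \emph{first coverage time} $t_{\ADV}(r)$ when that time is reached.

\paragraph{Performance Guarantees.}
The adversary is oblivious: it fixes the instance and the advice before the algorithm makes any random choice.
An algorithm $\A$ is \emph{$c$-robust} if $\E[\cost(\A)]\le c\cdot\cost(\OPT)$ always holds, and \emph{$c$-consistent} if $\E[\cost(\A)]\le c\cdot\cost(\ADV)$ always holds.
A $c$-robust algorithm that uses no advice is called \emph{$c$-competitive}.

\section{Learning-Augmented Deterministic Algorithm}\label{sec:det}
This section analyzes LA-B.
We state the algorithm for a general grid, so that the proof also covers the randomized algorithms of Section~\ref{sec:random}.

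\paragraph{Request Urgency and Level Potential.}
Let $\lambda\in(0,1]$.
The \emph{urgency} $q(t,r)$ of a request $r=(\tau,x,w)$ is zero at time $\tau$.
It then grows continuously, at rate $\lambda w$ until time $t_{\ADV}(r)$ and at rate $w/\lambda$ afterward.
The \emph{potential} $Q(t,g)$ is the total urgency of the pending requests in $(0,g]$, measured just before any service at time $t$.

\paragraph{Algorithm Description.}
The algorithm $\A$ has a constant $\kappa\ge1$ and a \emph{grid}, which is an increasing geometric sequence of positive \emph{levels} $(b_i)_{i\in\mathbb Z}$, possibly drawn at random at the start.
Level $b_i$ is \emph{tight} at time $t$ if $Q(t,b_i)=b_i/\kappa$.
The rule is:
\begin{quote}
As soon as a tight level exists, perform a service whose length is the largest tight level.
\end{quote}
LA-B is the case $b_i=2^i$ and $\kappa=4$.
Setting also $\lambda=1$ gives \textsc{Balance}.

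On a finite instance only finitely many levels matter, since a level cannot become tight if it lies below all locations or above the first level that reaches them all.
Urgencies grow without bound, so every request is eventually cleared.
Potentials never jump upward, and each service empties every tight level.
Hence
\begin{equation}\label{eq:invariant}
Q(t,b_i)\le b_i/\kappa\qquad\text{for all $t$ and $i$.}
\end{equation}

We require the grid to be a $\kappa$-competitive bidding strategy, that is,
\begin{equation}\label{eq:grid}
\E\Bigl[\,\sum_{i:\,b_{i-1}<a}b_i\Bigr]\le\kappa a\qquad\text{for every fixed $a>0$.}
\end{equation}
This holds for LA-B: if $2^{j-1}<a\le2^j$, then the sum is $2^{j+1}<4a$.

\begin{theorem}\label{thm:main}
If the grid satisfies~\eqref{eq:grid}, then $\A$ is $(\kappa/\lambda+1)$-robust and $(\kappa+\lambda)$-consistent for every $\lambda\in(0,1]$.
In particular, LA-B is $(4/\lambda+1)$-robust and $(4+\lambda)$-consistent.
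\end{theorem}

Let $q_r$ and $d_r$ be the urgency and the delay cost of $r$ at the moment when $\A$ clears it.
The two growth rates give $\lambda d_r\le q_r\le d_r/\lambda$.
By tightness, the length of each service is $\kappa$ times the urgency that it clears.
Therefore
\begin{equation}\label{eq:cost}
\cost(\A)=\sum_r(\kappa q_r+d_r).
\end{equation}
Call a request $r$ \emph{late} for a feasible solution $X$ if $t_{\A}(r)>t_X(r)$.

\begin{lemma}\label{lem:late}
For every fixed feasible solution $X$,
\[
\E\Bigl[\,\sum_{r\text{ late for }X}q_r\Bigr]\le\service(X).
\]
\end{lemma}

\begin{proof}
Fix a service $(s,a)\in X$ and an index $i$.
Consider the late requests in $(b_{i-1},b_i]$ that $X$ clears with this service.
There are none unless $b_{i-1}<a$.
All of them have arrived by time $s$, and $\A$ clears them after time $s$.
Since $\A$ uses only levels as lengths, it clears them all at once, with its first service of length at least $b_i$ after time $s$.
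Just before that service they all contribute to the potential of $b_i$, so their values $q_r$ sum to at most $b_i/\kappa$ by~\eqref{eq:invariant}.

Summing over $i$ and applying~\eqref{eq:grid}, the late requests that $X$ clears with $(s,a)$ contribute at most $a$ in expectation.
Now sum over the services of $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound each term of~\eqref{eq:cost}.
Since $(\kappa-1)(1-\lambda)\ge0$, we have $\kappa\lambda+1\le\kappa+\lambda$, and dividing by $\lambda$ gives $\kappa+1/\lambda\le\kappa/\lambda+1$.

\smallskip\noindent\textbf{Robustness.}
Take $X=\OPT$.
A request that is not late has $q_r\le d_r/\lambda$ and $d_r\le d_{\OPT}(r)$, so its term is at most $(\kappa/\lambda+1)\,d_{\OPT}(r)$.
A late request has $d_r\le q_r/\lambda$, so its term is at most $(\kappa+1/\lambda)\,q_r$.
By Lemma~\ref{lem:late},
\[
\E[\cost(\A)]\le\Bigl(\frac\kappa\lambda+1\Bigr)\delay(\OPT)+\Bigl(\kappa+\frac1\lambda\Bigr)\service(\OPT)
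\le\Bigl(\frac\kappa\lambda+1\Bigr)\cost(\OPT).
\]

\noindent\textbf{Consistency.}
Take $X=\ADV$.
A request that is not late has $q_r=\lambda d_r$ and $d_r\le d_{\ADV}(r)$, so its term is at most $(\kappa\lambda+1)\,d_{\ADV}(r)$.
A late request gains urgency $(d_r-d_{\ADV}(r))/\lambda$ after its first coverage time.
Thus $d_r\le d_{\ADV}(r)+\lambda q_r$, and its term is at most $d_{\ADV}(r)+(\kappa+\lambda)\,q_r$.
By Lemma~\ref{lem:late},
\[
\E[\cost(\A)]\le(\kappa\lambda+1)\,\delay(\ADV)+(\kappa+\lambda)\,\service(\ADV)
\le(\kappa+\lambda)\,\cost(\ADV).\qedhere
\]
\end{proof}

\section{Randomized Algorithms}\label{sec:random}
This section applies Theorem~\ref{thm:main} to the random grid and then proves the lower bound.

\paragraph{Algorithm Description.}
LA-RB is the algorithm $\A$ with $\kappa=e$ and $b_i=e^{i+U}$, where $U$ is drawn once, uniformly from $[0,1]$.
RB is the case $\lambda=1$, in which urgency equals delay cost and the advice has no effect.

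\begin{theorem}\label{thm:random}
For every $\lambda\in(0,1]$, LA-RB is $(e/\lambda+1)$-robust and $(e+\lambda)$-consistent.
In particular, RB is $(e+1)$-competitive.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we only have to check~\eqref{eq:grid}.
Since $b_i=e\,b_{i-1}$,
\[
\E\Bigl[\,\sum_{i:\,b_{i-1}<a}b_i\Bigr]
=e\sum_{j\in\mathbb Z}\int_0^1e^{j+u}\,\mathbf 1\{j+u<\ln a\}\,du
=e\int_{-\infty}^{\ln a}e^z\,dz=ea.\qedhere
\]
\end{proof}

As $1\le1/\lambda^2$, Theorems~\ref{thm:main} and~\ref{thm:random} imply all the upper bounds of \citet{source}.

\begin{remark}\label{rem:tight}
The robustness $\kappa/\lambda+1$ is tight for both algorithms.
Let $n\ge2$ and $\delta=n^{-1/2}$.
Release the requests $r_k=(1-\delta^k,\,1,\,\delta^{1-k})$ for $k=0,\ldots,n-1$, and let the advice cover each one on arrival.
The single service $(1,1)$ shows that $\cost(\OPT)\le1+n\delta$.
Fix any grid and let $D=\delay(\A)$.
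Here $q_r=d_r/\lambda$, so $\service(\A)=\kappa D/\lambda$ and $\cost(\A)=(\kappa/\lambda+1)D$.
Every service of $\A$ has length at least $1$, so there are at most $\kappa D/\lambda$ services.
If the window $[1-\delta^k,1-\delta^{k+1})$ contains none of them, then $r_k$ has delay cost at least $\delta(1-\delta)$.
Hence $D\ge\delta(1-\delta)(n-\kappa D/\lambda)$, which gives
\[
D\ge\frac{n\delta(1-\delta)}{1+\kappa\delta/\lambda}\ge(1-o(1))\,\cost(\OPT)\qquad\text{as }n\to\infty.
\]
\end{remark}

\paragraph{Lower Bound.}
The next proof is a shortened form of the argument of \citet{source}, from which we keep the locations, the tail probabilities, and the count over blocks of requests.
We make two changes.
First, the phases shrink geometrically, as in the deadline construction of \citet{deadlines}; repeating a phase on ever faster time scales goes back at least to \citet{chain,mlap}.
This makes the offline delay negligible in every outcome.
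Second, we make a long wait so expensive that it proves the bound for its phase directly, so no auxiliary algorithm is needed.

\begin{theorem}[\citealp{source}]\label{thm:lower}
If a randomized online algorithm for LAD is $c$-competitive against an oblivious adversary, then $c\ge e$.
\end{theorem}

\begin{proof}
Fix an integer $m\ge1$.
Let $N=m^2-1$ and $x_i=e^{i/m}$ for $i=0,\ldots,N$, and take an integer $M\ge e\,m\,x_N$.
Let $K_1,\ldots,K_M\in\{0,\ldots,N\}$ be independent, with $\Pr[K_p\ge i]=1/x_i$.
Set
\[
\Delta_{p,i}=M^{2(i-pm^2)},\qquad T_1=0,\qquad T_{p+1}=T_p+\Delta_{p,K_p}.
\]
For $p=1,\ldots,M$, \emph{phase} $p$ is the interval $[T_p,T_{p+1})$.
It begins with the $m^2$ requests $r_i^p=(T_p,\,x_i,\,M/\Delta_{p,i})$, for $i=0,\ldots,N$.

\smallskip\noindent\textbf{Offline cost.}
Serve length $x_{K_p}$ at each time $T_p$ with $p\le M$, and length $x_N$ at time $T_{M+1}$.
We have $\E[x_{K_p}]=N(1-e^{-1/m})+1\le m+1$.
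Each phase is at most half as long as the previous one, so $T_{M+1}-T_p\le2\Delta_{p,K_p}$.
The request $r_i^p$ waits only if $i>K_p$, and then its delay cost is at most $2M\Delta_{p,K_p}/\Delta_{p,i}\le2/M$.
There are $Mm^2$ requests, so
\begin{equation}\label{eq:offline}
\E[\cost(\OPT)]\le M(m+1)+x_N+2m^2.
\end{equation}

\noindent\textbf{Online cost.}
Fix a deterministic online algorithm.
Let $C_p$ be the cost of its services in phase $p$ plus the delay cost of $r_0^p,\ldots,r_N^p$.
We show that, conditioned on any values of $K_1,\ldots,K_{p-1}$,
\begin{equation}\label{eq:online}
\E[C_p]\ge m\,e^{1-1/m}.
\end{equation}
Consider how the algorithm runs in phase $p$ when $K_p=N$.
If some $r_i^p$ is not cleared strictly before $T_p+\Delta_{p,i}$, then its delay cost is at least $M$.
In that case $\E[C_p]\ge M\Pr[K_p=N]=M/x_N\ge e\,m$, and~\eqref{eq:online} holds.

Otherwise, group the requests $r_0^p,\ldots,r_N^p$ by the service that clears them in this run.
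Each group is a block $r_i^p,\ldots,r_{i+n-1}^p$ of consecutive requests.
Its service has length at least $x_{i+n-1}$ and occurs before $T_p+\Delta_{p,i}$.
Whenever $K_p\ge i$, the input before that time is the same as for $K_p=N$, so this service is performed within phase $p$.
Its contribution to $\E[C_p]$ is therefore at least
\[
x_{i+n-1}/x_i=e^{-1/m}e^{n/m}\ge e^{1-1/m}\,n/m,
\]
where we used $e^z\ge ez$.
The block sizes $n$ sum to $m^2$, which proves~\eqref{eq:online}.

\smallskip
The total online cost is at least $\sum_pC_p$.
As in Yao's principle \citep{yao}, average~\eqref{eq:online} over the random choices of a $c$-competitive algorithm and compare with~\eqref{eq:offline}.
This gives
\[
M\,m\,e^{1-1/m}\le c\,\bigl(M(m+1)+x_N+2m^2\bigr).
\]
Letting $M\to\infty$ yields $c\ge e^{1-1/m}\,m/(m+1)$, and letting $m\to\infty$ yields $c\ge e$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
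The robustness and the consistency of LA-B and LA-RB follow from one bound on the urgency of late requests.
The grid enters the proof only through its ratio for online bidding, which explains the constants $4$ and $e$.
Without advice, the optimal competitive ratio still lies in $[4,5]$ for deterministic algorithms and in $[e,e+1]$ for randomized ones.
By Remark~\ref{rem:tight}, improving either upper bound will require a different algorithm.

\end{document}
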